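# Minimax rates via sign changes for longitudinal single-index quantile models

Claude

*Autonomous unpublished manuscript*

**Abstract** In longitudinal quantile regression, the within-subject correlation is usually modeled in order to reduce a variance constant. We show that it can change the rate of convergence, and we determine by how much. Consider a single-index model with $n$ subjects, $m$ visits, $N=nm$ observations and a link function of smoothness $s\ge1$. The covariates are assumed to be mixing, to vary randomly between visits, and to be independent of the conditional ranks of the responses. Let $\kappa$ be the probability that the error changes sign between adjacent visits. Firstly, the minimax $L_1$ rate for the quantile surface is $n^{-1/2}+(\kappa/N)^{s/(2s+1)}$ for all $n$, $m$ and $\kappa$. It is attained without knowing $\kappa$ or modeling the dependence. Secondly, the term $n^{-1/2}$ is due to a single scalar. Given that scalar, an occupation-time condition and $\log N=o(n)$, the rate $(\kappa/N)^{s/(2s+1)}+N^{-s/(s+1)}$ is attained, and no dependence structure allows a rate faster than $N^{-s/(s+1)}$. Thirdly, for independent covariates, $s\ge2$, an error density that varies only with the index, and explicit growth conditions, we construct an asymptotically normal index estimator with error $O_p\{(\kappa/N)^{1/2}\}$. For Matérn trajectories of Hölder exponent $H<1$ we have $\kappa\asymp m^{-H}$, and all three rates are optimal.

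**Keywords** Dense longitudinal data · Level crossings · Minimax rates · Modified Cholesky decomposition · Quantile regression · Single-index models

## 1 Introduction

Repeated measurements on one subject are correlated, and a large literature asks how a marginal regression should use this correlation. The generalized estimating equations (GEE) of Liang and Zeger (1986) weight the residuals by a working covariance matrix. Pourahmadi (1999) and Zhang and Leng (2012) modeled that matrix through modified Cholesky decompositions. In quantile regression the relevant matrix is the covariance of the residual signs (Jung 1996). Kim and Cho (2018) and Wang et al. (2019) obtained efficiency gains from empirical likelihood weights and from copulas, respectively. For single-index models, Ma and He (2016) studied spline profile estimation with independent data, and Zhao et al. (2017) introduced working correlations. Lv and Guo (2018) replaced the working correlation by a Cholesky regression fitted to the quantile scores.

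In these longitudinal methods the gain is a constant factor. Lv and Guo (2018), for instance, assume that the number of visits is bounded and that the eigenvalues of the score covariance are bounded away from zero. Both assumptions fail when a continuous trajectory is sampled densely, because neighboring residuals then nearly always have the same sign. Recent theory for quantile regression with large clusters or long panels (Yomakou et al. 2026; Chiang and Wu 2026) keeps inference valid under dependence, but does not use the dependence to improve the rate. For mean regression, Yang (2001) and Cai and Yuan (2011) obtained minimax rates in which dependence adds a term to the rate for independent data. Jones et al. (2007) showed that strong correlation can help generalized least squares. That mechanism acts on differences of responses, and quantile restrictions do not survive differencing (see Khan and Tamer 2026a).

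In this paper we ask how much the within-subject dependence is worth in the marginal quantile model. When the covariates vary between visits, the answer depends on the sign-change rate $\kappa$, and the effective sample size is $N/\kappa$ instead of $N$. We assume throughout that the covariates are mixing and independent of the conditional ranks.

Firstly, we find the minimax rate for the quantile surface, for every number of subjects and visits and with no restriction on the joint law of the ranks within a subject (Theorem 1 and Corollary 2). The estimator adapts to $\kappa$.

Secondly, we show that the root-$n$ part of this rate comes from one number, the average height of the surface. Under an occupation-time condition, the rest of the surface is estimated at a rate that improves as $\kappa$ decreases, until $\kappa$ reaches $N^{-s/(s+1)}$ (Theorem 2). At that point the rate saturates, whatever the dependence (Theorem 3).

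Thirdly, for independent covariates and under further smoothness and growth conditions, we prove a studentized central limit theorem for the index at a rate that can be faster than $N^{-1/2}$ by a power of $m$ (Theorem 4). The best weights are obtained by applying the modified Cholesky decomposition to the *differenced* scores (Proposition 1).

Several ingredients are borrowed. Comparing two visits of one subject goes back at least to Manski (1987), and Khan and Tamer (2026b) use crossing probabilities to bound identified sets in quantile panels. Our surface estimator adapts the minimum distance method of Yatracos (1985). The rate $N^{-s/(s+1)}$ is familiar from boundary estimation (Korostelev and Tsybakov 1993). The index estimator is a split-sample one-step estimator in the manner of Schick (1986). To our knowledge, the dependence of the quantile rates on $\kappa$ and the transition to the boundary rate are new.

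The results have three limits. They say nothing about time-invariant or smoothly varying covariates. The surface estimator is defined by an exhaustive search. We also do not determine the optimal index rate in the saturated regime.

Section 2 constructs the surface estimators and gives their rates. Section 3 contains the lower bounds, and Sect. 4 treats the index coefficients. Section 5 works out the rates for densely sampled trajectories. The conditions and the proofs are collected in the Appendix.

## 2 Estimation procedure under an unspecified dependence structure

We observe

$$
Y_{ij}=q_0(X_{ij})+\varepsilon_{ij},\qquad q_0(x)=g_0(x^T\beta_0),\qquad i=1,\dots,n,\quad j=1,\dots,m,\tag{1}
$$

where $P(\varepsilon_{ij}\le0\mid X_{i1},\dots,X_{im})=\tau$ and $\|\beta_0\|=1$. Subjects are independent and $N=nm$. We take $m\ge2$ even, discarding one visit if necessary. The covariates lie in the unit ball of $\mathbb R^p$, $p\ge2$. We write $\lambda$ for the uniform distribution on this ball and $\|q\|_1=\int|q|\,d\lambda$.

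Fix $s\ge1$ and a constant $M$. Let $\mathcal H(M)$ consist of the functions on $[-1,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, the last being Hölder of order $s-\lceil s\rceil+1$ with constant $M$. The parameter space is

$$
\mathcal Q=\{x\mapsto g(x^T\beta):g\in\mathcal H(M),\ \|\beta\|=1\}.
$$

We call $\int q\,d\lambda$ the *height* of a surface $q$.

Let $F_{ij}(\cdot\mid x)$ be the distribution function of $\varepsilon_{ij}$ given $X_{ij}=x$. The *ranks* are $U_{ij}=F_{ij}(\varepsilon_{ij}\mid X_{ij})$. Condition (C1) of the Appendix says that the ranks are independent of the covariates, and that $F_{ij}$ increases linearly near zero, up to constants. It allows heteroscedasticity and any joint law of the ranks within a subject. Condition (C2) says that the covariates are mixing, and that paired adjacent visits have the same covariate distribution and a joint density bounded above and below.

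### 2.1 The sign-change rate

Put $S_{ij}(q)=I\{Y_{ij}\le q(X_{ij})\}$ and $S_{ij}=S_{ij}(q_0)$, so that $S_{ij}-\tau$ is the quantile score. Let $S_i(q)$ and $S_i$ be the corresponding $m$-vectors. Define

$$
\kappa=\frac1{n(m-1)}\sum_{i=1}^n\sum_{j=2}^mP(S_{ij}\ne S_{i,j-1}).\tag{2}
$$

Each probability in (2) equals $\mathrm{Var}(S_{ij}-S_{i,j-1})$, which is at least twice the smallest eigenvalue of $\mathrm{Cov}(S_i)$. The usual eigenvalue condition therefore confines the theory to $\kappa\asymp1$.

### 2.2 The paired estimating functions

For a surface $q$ and a set $\mathcal A$ of covariate values, let

$$
T(q,\mathcal A)=\frac1N\sum_{i=1}^n\sum_{l=1}^{m/2}\{I_{\mathcal A}(X_{i,2l})-I_{\mathcal A}(X_{i,2l-1})\}\{S_{i,2l}(q)-S_{i,2l-1}(q)\},\tag{3}
$$

$$
K(q)=\frac1N\sum_{i=1}^n\sum_{l=1}^{m/2}|S_{i,2l}(q)-S_{i,2l-1}(q)|,\qquad \bar S(q)=\frac1N\sum_{i,j}S_{ij}(q).
$$

At $q=q_0$ the statistic (3) has mean zero. Only pairs with a sign change contribute to it, so its variance is $O(\kappa/N)$. A surface of the wrong shape flips the signs at individual visits, in a direction determined by the covariate. Differencing does not cancel these flips. It thus reduces the noise without reducing the signal.

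### 2.3 The estimation algorithm

**Step 0** For $k=1,\dots,\lceil\log_2N\rceil$, fix a $2^{-k}$-net $\mathcal G_k\subset\mathcal Q$ in the supremum norm with $\log|\mathcal G_k|\le C2^{k/s}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Put $\pi_k=2^{k/s}/N$.

**Step 1** Let $\hat q_k$ minimize $\Upsilon_k(q)+|\bar S(q)-\tau|$ over $\mathcal G_k$, where

$$
\Upsilon_k(q)=\max_{q_1,q_2\in\mathcal G_k}|T(q,\{q_1>q_2\})|.
$$

**Step 2** Let $\hat k$ minimize $\hat e_k=2^{-k}+\{K(\hat q_k)\pi_k\}^{1/2}+\pi_k$, and set $\hat q=\hat q_{\hat k}$.

We also use a version with prescribed height $y\in[-M,M]$. In this version each member of $\mathcal G_k$ is shifted by a constant to have height $y$, and the term $|\bar S(q)-\tau|$ is dropped. The result is denoted by $\hat q^{\,y}$. It does not use the value of $\tau$, and its link belongs to $\mathcal H(3M)$.

### 2.4 Asymptotic properties

Our first bound holds for every $n$ and $m$.

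**Theorem 1** *Under conditions (C1) and (C2), for every $\eta>0$ there is a constant $C_\eta$ such that*

$$
P\left[\|\hat q-q_0\|_1>C_\eta\left\{n^{-1/2}+(\kappa/N)^{s/(2s+1)}\right\}\right]\le\eta .
$$

The term $n^{-1/2}$ can be removed once the height is given. For this we need condition (C3), a second moment bound on the time that a trajectory spends near its $\tau$th quantile. It holds automatically when $m$ is bounded. Define

$$
\delta_N=(\kappa/N)^{s/(2s+1)}+N^{-s/(s+1)}.\tag{4}
$$

**Theorem 2** *Under conditions (C1)–(C3), let $y=\int q_0\,d\lambda$. For every $\eta>0$ there is a constant $C_\eta$ such that*

$$
P\left(\|\hat q^{\,y}-q_0\|_1>C_\eta\delta_N\right)\le\eta+C\,n^{-1}\log N .
$$

If the model also holds at neighboring levels, an error in the height merely changes the level that is estimated.

**Corollary 1** *Suppose that, for every $u$ within $1/M$ of $\tau$, model (1) and conditions (C1)–(C3) hold at level $u$, with a surface $q_u\in\mathcal Q$ and a sign-change rate at most $\kappa$. Let $\hat y$ be the height of $\hat q$ computed from an independent copy of the sample. If $\log N=o(n)$, there is a random level $\hat u=\tau+O_p(n^{-1/2}+\delta_N)$ such that $\|\hat q^{\,\hat y}-q_{\hat u}\|_1=O_p(\delta_N)$.*

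**Remark 1** The proofs of Theorems 1 and 2 use $\mathcal Q$ only through its uniform boundedness and its entropy. For any uniformly bounded class with supremum-norm entropy $O(\delta^{-1/s})$, $s>0$, they give the rates $n^{-1/2}+\delta_N$ and $\delta_N$, respectively.

## 3 Lower bounds for the quantile surface and the index coefficients

Let $Z_{ij}=\Phi^{-1}(U_{ij})$ be the normal scores of the ranks. We say that the ranks have *roughness* $\varrho\in[0,1]$ if their law can be realized as

$$
Z_{ij}=Z'_{ij}+\varrho\,\xi_{ij},\tag{5}
$$

where the $\xi_{ij}$ are independent standard normal variables, independent of $(Z'_{ij})$. The array $(Z'_{ij})$ need not be Gaussian. Every law has roughness zero. A Gaussian copula with correlation matrix $\Xi$ has roughness $\varrho$ whenever $\lambda_{\min}(\Xi)\ge\varrho^2$.

Fix a covariate law satisfying (C2) and a law of the ranks. Both may be known to the statistician. Let $\mathcal P$ be the set of models that satisfy (C1) with these laws, and let $\mathcal P_0$ consist of those with height zero. The infima below are over all estimators.

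**Theorem 3** *Suppose that the ranks have roughness $\varrho$, and that $M$ exceeds a constant depending only on $\tau$. There is $c>0$, not depending on $n$, $m$ or $\varrho$, such that the following hold.*

*(i)*
$$
\inf_{\check q}\sup_{\mathcal P_0}P\left[\|\check q-q_0\|_1\ge c\left\{(\varrho/N)^{s/(2s+1)}+N^{-s/(s+1)}\right\}\right]\ge\frac18 .
$$

*(ii) If each $(Z_{i1},\dots,Z_{im})$ is $N(0,\Xi)$ with $\mathbf 1^T\Xi^{-1}\mathbf 1\le M$, then*
$$
\inf_{\check q}\sup_{\mathcal P}P\left(\|\check q-q_0\|_1\ge cn^{-1/2}\right)\ge\frac14 .
$$

*(iii) If $N\varrho\ge1$, then, even when $g_0(t)=t$ is known,*
$$
\inf_{\check\beta}\sup_{\mathcal P_0}P\left\{\|\check\beta-\beta_0\|\ge c(\varrho/N)^{1/2}\right\}\ge\frac14 .
$$
*For $s\ge2$, identically distributed subjects and independent uniform covariates, the two models used in (iii) satisfy (C4) with $\vartheta=C(N\varrho)^{-1/2}$.*

Taking $\varrho=0$ in (i) shows that no dependence structure allows a rate faster than $N^{-s/(s+1)}$. Theorems 1 and 3 together settle the minimax problem.

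**Corollary 2** *Let $M$ be as in Theorem 3. For all $n$, $m$ and $\bar\kappa\in(0,1]$, the minimax $L_1$ rate in probability over all models satisfying (C1), (C2) and $\kappa\le\bar\kappa$ is*

$$
n^{-1/2}+(\bar\kappa/N)^{s/(2s+1)} .
$$

**Remark 2** The alternatives behind Theorem 3 have single-index quantiles at every level. In (i) and (iii) they differ only at levels close to $\tau$. The bounds therefore concern the quantile model proper, in which the surface at level $\tau$ is not tied to the others. They do not apply to a pure location model.

## 4 Estimating equations for the index coefficients

In this section we assume (C4). The covariates are then independent across visits, as in the simulation designs of Lv and Guo (2018), and $s\ge2$. Up to a tolerance $\vartheta$, the error density at zero is a function $f(x^T\beta_0)$ of the index. We write $\Sigma=\mathrm{Cov}(S_i)$ and $\mu(t)=E(X\mid X^T\beta_0=t)$.

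### 4.1 The one-step estimator

Suppose that we have an independent pilot sample of at least $n/M$ subjects, obtained in practice by splitting the data. It supplies three objects.

The first is an estimator $\tilde q(x)=\tilde g(x^T\tilde\beta)$ with $\tilde g\in\mathcal H(3M)$, $\|\tilde\beta\|=1$ and $\tilde\beta_1\ge0$. Either estimator of Sect. 2 may be used.

The second is $\hat\mu(t)$, the average of the pilot covariates with $|X^T\tilde\beta-t|\le h$, where $h$ is a bandwidth. An empty average is zero.

The third is a symmetric $m\times m$ matrix $W$, possibly nonrandom, with $W\mathbf 1=0$ and $\mathrm{tr}\,W=m$. We put $v_W=\mathrm{tr}(W\Sigma W)/m$.

Let the columns of $\tilde J$ be an orthonormal basis of $\tilde\beta^\perp$, and let $\omega$ be the weight function in (C4). With $\tilde t=x^T\tilde\beta$, define

$$
\hat a(x)=\omega(\tilde t)\tilde g'(\tilde t)\tilde J^T\{x-\hat\mu(\tilde t)\},\qquad \zeta(x)=\tilde g'(\tilde t)\tilde J^Tx,
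$$

$$
R(q)=\frac1N\sum_{i=1}^n\sum_{j,k=1}^m\hat a(X_{ij})W_{jk}S_{ik}(q).\tag{6}
$$

Let $\hat\Gamma$ have columns $\{R(\tilde q+h\zeta_b)-R(\tilde q)\}/h$, $b=1,\dots,p-1$. The estimator is

$$
\hat\gamma=-\hat\Gamma^{-1}R(\tilde q),\qquad \hat\beta=(1-\|\hat\gamma\|^2)^{1/2}\tilde\beta+\tilde J\hat\gamma,\tag{7}
$$

with $\hat\beta=\tilde\beta$ when (7) is undefined. For standard errors we use

$$
\hat\Omega=\frac1N\sum_{i,j}\hat a(X_{ij})\hat a(X_{ij})^T,\qquad \hat v=\frac1N\sum_i\|WS_i(\tilde q)\|^2 .
$$

With $t=X^T\beta_0$ and $\tilde X=X-\mu(t)$, the population matrices are

$$
\Gamma_0=E\{\omega(t)f(t)g_0'(t)^2\tilde X\tilde X^T\},\qquad \Omega_0=E\{\omega(t)^2g_0'(t)^2\tilde X\tilde X^T\}.
$$

Matrix norms are spectral norms unless marked otherwise.

**Theorem 4** *Consider any sequence of models satisfying (C1), (C3) and (C4). Suppose that $\|\tilde q-q_0\|_1=O_p(e)$, $\|W\|=O_p(1)$ and $v_W/v\xrightarrow{p}1$, for nonrandom sequences $e$ and $v$. Put $r=(v/N)^{1/2}$, take $e^{1/2}\le h\le e^{1/3}$, and assume*

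$$
nv\to\infty,\quad Ne\to\infty,\quad e=o(v),\quad\vartheta\to0,\quad e\,(e^{1/3}+n^{-1/2}+\vartheta)=o(r).\tag{8}
$$

*Then $\|\hat\beta-\beta_0\|=O_p(r)$ and*

$$
(N/\hat v)^{1/2}\,\hat\Omega^{-1/2}\hat\Gamma\tilde J^T(\hat\beta-\beta_0)\xrightarrow{d}N(0,I_{p-1}).
$$

*Moreover, $\hat v/v\xrightarrow{p}1$, $\hat\Gamma-\tilde J^T\Gamma_0\tilde J\xrightarrow{p}0$ and $\hat\Omega-\tilde J^T\Omega_0\tilde J\xrightarrow{p}0$.*

**Remark 3** Suppose that, in the setting of Corollary 1, the index is the same at all levels near $\tau$. Then $\hat q^{\,\hat y}$ can serve as the pilot, and the height need not be known. Since (6) does not involve the value of the level, Theorem 4 applies conditionally on $\hat y$, provided that its assumptions hold uniformly over those levels.

### 4.2 Choosing the weights via the modified Cholesky decomposition

Let $\nabla$ be the $(m-1)\times m$ first-difference matrix. The simplest choice of weights is

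$$
W_1=\frac{m}{2(m-1)}\nabla^T\nabla,
$$

which requires no knowledge of $\Sigma$. For the best choice, decompose the covariance of the differenced scores as $\nabla\Sigma\nabla^T=\mathbf L\mathbf D\mathbf L^T$, with $\mathbf L$ unit lower triangular and $\mathbf D$ diagonal. Set

$$
\Pi=\nabla^T\mathbf L^{-T}\mathbf D^{-1}\mathbf L^{-1}\nabla,\qquad W_*=m\Pi/\mathrm{tr}\,\Pi .
$$

Let $\hat W$ be defined in the same way from $\hat\Sigma$, the average of $\{S_i(\tilde q)-\tau\mathbf 1\}\{S_i(\tilde q)-\tau\mathbf 1\}^T$ over at least $n/M$ pilot subjects that were not used to construct $\tilde q$.

**Proposition 1** *Assume (C1) and (C4).*

*(i) We have $\|W_1\|\le4$ and $v_{W_1}\le4\kappa$.*

*(ii) If $\lambda_{\min}(\Sigma)\ge\kappa/M>0$, then $W_*$ minimizes $v_W$ and $\|W_*\|\le4M$. Moreover,*
$$
v_{W_*}=\{1+O(1/m)\}\,m/\mathrm{tr}\,\Sigma^{-1}\asymp\kappa .
$$

*(iii) If, in addition, $\|\tilde q-q_0\|_1=O_p(e)$ and $m(e+n^{-1/2})=o(\kappa)$, then $\|\hat W\|=O_p(1)$ and $v_{\hat W}/v_{W_*}\xrightarrow{p}1$.*

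**Remark 4** For independent covariates, the information matrix in Theorem 4 of Lv and Guo (2018) reduces to $\mathrm{tr}(\Sigma^{-1})E(f^2g_0'^2\tilde X\tilde X^T)$, restricted to $\beta_0^\perp$. Suppose that $f$ is Lipschitz, take $\omega$ to be $f$ times a trimming function, and let $m\to\infty$. Under the conditions above, $\hat W$ then yields the covariance given by their formula, apart from the trimming and the subjects spent on the pilot. Here, however, $\mathrm{tr}\,\Sigma^{-1}\asymp m/\kappa$. Their working-independence formula is therefore larger by a factor of order $1/\kappa$.

## 5 Densely sampled trajectories

Suppose that the normal scores of the ranks are

$$
Z_{ij}=(1-\sigma^2)^{1/2}G_i(j/m)+\sigma\xi_{ij},\qquad 0\le\sigma^2\le1/2.\tag{9}
$$

Here the $G_i$ are independent copies of a centered stationary Gaussian process with unit variance and spectral density of exact order $(1+|w|)^{-1-2H}$, $0<H<1$. The $\xi_{ij}$ are independent standard normal measurement errors. The Matérn processes with smoothness $H$ are of this form, and $H=1/2$ includes the Ornstein–Uhlenbeck process. In this section the constants may depend on the spectral density.

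**Proposition 2** *Under (9), we have $\kappa\asymp\lambda_{\min}(\Sigma)\asymp\sigma+m^{-H}$, and the ranks have roughness $\varrho\asymp\kappa$. Condition (C3) and the bound $\mathbf 1^T\Xi^{-1}\mathbf 1\le M$ hold for a sufficiently large constant $M$.*

The upper and lower bounds thus match. Measurement error limits the gain in effective sample size to a factor of order $1/\sigma$. Without measurement error the gain is a power of $m$.

**Corollary 3** *Assume (C1), (C2) and (9) with $\sigma=0$ and $M$ sufficiently large, and let $n\to\infty$.*

*(i) The minimax rate for $q_0$ is $n^{-1/2}+(nm^{1+H})^{-s/(2s+1)}$.*

*(ii) If the height is given and $\log m=o(n)$, the minimax rate is $(nm^{1+H})^{-s/(2s+1)}+(nm)^{-s/(s+1)}$.*

*(iii) Assume also (C4) with $\vartheta=O\{(N\kappa)^{-1/2}\}$. Let $W$ be $W_1$ or $W_*$, and choose $h$ as in Theorem 4. Then $\hat\beta$ is asymptotically normal at the rate $(nm^{1+H})^{-1/2}$, which matches Theorem 3(iii), in each of two cases:*

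*(a) the pilot is that of Theorem 1 and $m^{1+H}=o(n^{1/3})$, in which case $\hat W$ may also be used;*

*(b) the pilot is that of Theorem 2 and $m=o(n^{\min\{1/H,\,2s/(1+H)\}})$.*

By (i), the root-n rate for the whole surface is reached with $m\asymp n^{1/\{2s(1+H)\}}$ visits. When $\kappa\asymp1$, Corollary 2 requires $m\asymp n^{1/(2s)}$. In (ii), saturation occurs when $H>s/(s+1)$ and $m\ge n^{s/\{H(s+1)-s\}}$. For Ornstein–Uhlenbeck trajectories, the index is estimated at the rate $n^{-1/2}m^{-3/4}$, and case (b) covers all $m=o(n^2)$.

## Appendix

Throughout, $\tau\in[1/M,1-1/M]$. The positive constants $c$ and $C$ may change from line to line. They depend only on $s$, $p$ and $M$, and on $\eta$ where it appears.

**(C1)** Subjects are independent and $q_0\in\mathcal Q$. Each $F_{ij}(\cdot\mid x)$ is continuous, $F_{ij}(0\mid x)=\tau$, and
$$
|z|/M\le|F_{ij}(z\mid x)-\tau|\le M|z|\qquad\text{for }|z|\le1/M.
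$$
The vector $(U_{i1},\dots,U_{im})$ is independent of $(X_{i1},\dots,X_{im})$.

**(C2)** Each pair $B_{il}=(X_{i,2l-1},X_{i,2l})$ has a density in $[1/M,M]$ with respect to $\lambda\otimes\lambda$, and its two components have the same law. For $b\ge1$, the law of $B_{i,l+b}$ given $B_{i1},\dots,B_{il}$ has a density with respect to the law of $B_{i,l+b}$ that differs from one by at most $\alpha_b$, where $\sum_b\alpha_b\le M$.

**(C3)** For every $i$ and every interval $\mathcal I$ of length $t$ with one endpoint at $\tau$,
$$
E\Big\{m^{-1}\sum_jI(U_{ij}\in\mathcal I)\Big\}^2\le M(t^2+t/m).
$$

**(C4)** We have $s\ge2$ and $\beta_{0,1}\ge1/M$. Subjects are identically distributed. The $X_{ij}$ are independent, with a common $\lambda$-density in $[1/M,M]$, and $\mu$ is $M$-Lipschitz. The weight $\omega$ is $M$-Lipschitz, takes values in $[0,M]$, vanishes for $|t|\ge1-1/M$, and satisfies $\int\omega g_0'^2\,dt\ge1/M$. For some function $f$ with values in $[1/M,M]$ and some $\vartheta\ge0$,
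$$
|F_{ij}(z\mid x)-\tau-f(x^T\beta_0)z|\le M(z^2+\vartheta|z|)\qquad\text{for all }z,\ x.
$$

Condition (C2) covers independent covariates and stationary Markov chains whose transition densities are bounded above and below.

Under (C1) the ranks are uniform, and for each fixed $q$ we have almost surely

$$
S_{ij}(q)=S_{ij}(q;X_{ij}),\qquad S_{ij}(q;x):=I\big[U_{ij}\le F_{ij}\{q(x)-q_0(x)\mid x\}\big].
$$

By monotonicity, $|F_{ij}(z\mid x)-\tau|$ is at most $M|z|$ for all $z$, and at least $c|z|$ for $|z|\le4M$. We write $U$ for the array of all ranks.

**Lemma 1** *Under (C2), let $\phi_{il}$ be functions bounded by 2 in absolute value, and put $V=\sum_{i,l}E|\phi_{il}(B_{il})|$. For every $z>0$, with probability at least $1-2\exp(-z)$,*

$$
\Big|\sum_{i,l}\{\phi_{il}(B_{il})-E\phi_{il}(B_{il})\}\Big|\le C\{(Vz)^{1/2}+z\}.
$$

*Proof* List all pairs in one sequence, subject after subject. The bound on conditional densities in (C2) holds for this sequence. Let $\phi_l$ be the $l$th summand, $a_l=E|\phi_l|$, and $\mathcal F_l$ the natural filtration. The Doob martingale of $\sum\phi_l$ has increments

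$$
d_l=\sum_{b\ge0}\{E(\phi_{l+b}\mid\mathcal F_l)-E(\phi_{l+b}\mid\mathcal F_{l-1})\}.
$$

By (C2),

$$
|d_l|\le|\phi_l|+(1+\alpha_1)a_l+\sum_{b\ge1}(\alpha_b+\alpha_{b+1})a_{l+b}\le C .
$$

Hence $\sum_lE(d_l^2\mid\mathcal F_{l-1})\le C\sum_lE(|d_l|\mid\mathcal F_{l-1})\le CV$.

Freedman's (1975) inequality states that a martingale with increments bounded by $b_0$ and predictable variation bounded by $V_0$ exceeds $(2V_0z)^{1/2}+2b_0z/3$ in absolute value with probability at most $2\exp(-z)$. This gives the claim. □

Let $F_N$ be the empirical distribution function of all $N$ ranks. Put $\nu_+(t)=F_N(\tau+t)-F_N(\tau)$ and $\nu_-(t)=F_N(\tau)-F_N(\tau-t)$, and consider the property

$$
c\min(t,1)-t_0\le\nu_\pm(t)\le C(t+t_0)\qquad\text{for all }t>0.\tag{10}
$$

**Lemma 2** *(i) Under (C1), both (10) and $|F_N(\tau)-\tau|\le t_0$ hold with $t_0=C_\eta n^{-1/2}$, with probability at least $1-\eta$.*

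*(ii) Under (C1) and (C3), property (10) holds with $t_0=C_\eta/N$, with probability at least $1-\eta-Cn^{-1}\log N$.*

*Proof* (i) The function $F_N$ is an average of $m$ empirical distribution functions, each based on $n$ independent uniform variables. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\sup_{0\le u\le1}|F_N(u)-u|\le Cn^{-1/2}$. Now apply Markov's inequality.

(ii) For $t\le1/M$ we have $E\nu_\pm(t)=t$. By (C3) and Chebyshev's inequality,

$$
P\{|\nu_\pm(t)-t|>t/2\}\le4M\{n^{-1}+(Nt)^{-1}\}.
$$

Sum this over the points $t=2^{-b}/M\ge t_0$, $b=0,1,\dots$. The total is at most $Cn^{-1}\log N+C/(Nt_0)$. Outside these events, (10) follows because $\nu_\pm$ is monotone and bounded by one. □

**Lemma 3** *Let $Z=Z'+\varrho\xi$ be standard normal, where $\varrho>0$ and $\xi$ is standard normal and independent of $Z'$. Put $z_\tau=\Phi^{-1}(\tau)$. Let $\chi$ be a smooth function that vanishes outside $[z_\tau-\varrho,z_\tau+\varrho]$ and satisfies $|\chi|\le d$ and $|\chi'|\le\min(Cd/\varrho,1/2)$. Then the Kullback–Leibler divergence of the conditional law of $Z+\chi(Z)$ from that of $Z$, given $Z'$, has expectation at most $Cd^2/\varrho$.*

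*Proof* By a change of variables, the divergence equals

$$
E\left[\frac{\xi\chi(Z)}{\varrho}+\frac{\chi(Z)^2}{2\varrho^2}-\log\{1+\chi'(Z)\}\ \Big|\ Z'\right].
$$

Gaussian integration by parts replaces the first term by $\chi'(Z)$. Since $z-\log(1+z)\le z^2$ for $|z|\le1/2$, the expected divergence is at most $C(d/\varrho)^2P(|Z-z_\tau|\le\varrho)\le Cd^2/\varrho$. □

**Lemma 4** *Under (C4), let $\tilde q$ have the form given in Sect. 4.1, with $\|\tilde q-q_0\|_1\le e\le c$. Then $\|\tilde\beta-\beta_0\|\le Ce$. Moreover, for $|t|\le1-1/(2M)$,*

$$
|\tilde g(t)-g_0(t)|\le Ce^{2/3},\qquad|\tilde g'(t)-g_0'(t)|\le Ce^{1/3}.
$$

*Proof* There is a point $|t_*|\le1-1/M$ with $|g_0'(t_*)|\ge c$. Let $\varphi\ge0$ be a smooth bump supported in a ball of small fixed radius around $t_*\beta_0$. Since $g_0'$ is Lipschitz, $|\int g_0'(x^T\beta_0)\varphi\,d\lambda|\ge c$.

For a unit vector $b\perp\tilde\beta$, integration by parts gives

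$$
\int(\tilde q-q_0)\,b^T\mathrm{grad}\,\varphi\,d\lambda=b^T\beta_0\int g_0'(x^T\beta_0)\varphi\,d\lambda .
$$

Thus $|b^T\beta_0|\le Ce$ for all such $b$. The sign conventions then give $\|\tilde\beta-\beta_0\|\le Ce$.

It follows that $\int|\tilde g-g_0|\,dt\le Ce$ over the stated interval. On a subinterval of length $\ell=e^{1/3}$, the function $\tilde g-g_0$ is within $C\ell^2$ of one of its tangent lines. The absolute integral of that line over the subinterval is at most $Ce$. Its values are therefore $O(e/\ell)$ and its slope is $O(e/\ell^2)$, which proves the claim. □

**Lemma 5** *Assume (C1), (C3) and (C4). Treat $\hat a$, $W$ and a function $q$ as fixed, with $\|\hat a\|_\infty+\|W\|\le C$. Put $\Delta=q-q_0$, $d=\|\Delta\|_1$ and $\bar a=\hat a-E\hat a(X)$. Then*

$$
E\{R(q)-R(q_0)\}=\frac1m\sum_jW_{jj}E\big[\bar a(X)\{F_{1j}(\Delta(X)\mid X)-\tau\}\big],
$$

*and each component of $R(q)-R(q_0)$ has variance at most $C(d/N+d^2/n)$.*

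*Proof* Since $\mathbf 1^TW=0$, we may replace $\hat a$ by $\bar a$ in (6). Consider one subject and one component. Put $\bar a_j=\bar a(X_j)$, $D_j=S_j(q)-S_j$, $\bar D_j=E(D_j\mid U)$ and $\check D_j=D_j-\bar D_j$. The contribution of this subject to $N\{R(q)-R(q_0)\}$ is

$$
\sum_j\bar a_j(W\bar D)_j+\sum_{j\ne k}W_{jk}\bar a_j\check D_k+\sum_jW_{jj}\bar a_j\check D_j .\tag{11}
$$

Given $U$, the first two sums have mean zero. This proves the formula for the mean.

We next bound the conditional variances. That of the first sum is at most $C\|W\bar D\|^2$. In the second sum, two terms are uncorrelated unless they involve the same unordered pair of indices, and $\sum_jW_{jk}^2\le C$. The third sum has independent terms. Hence each conditional variance is at most $C\sum_jE(D_j^2\mid U)$, whose expectation is at most $Cmd$.

Finally, the conditional mean of (11) is bounded in absolute value by

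$$
C\int\sum_jI\{|U_j-\tau|\le M|\Delta(x)|\}\,d\lambda(x).
$$

By Minkowski's inequality, (C3) and Jensen's inequality, this has $L_2$ norm at most $C\{md+(md)^{1/2}\}$. So (11) has variance at most $C(md+m^2d^2)$. Sum over subjects and divide by $N^2$. □

**Proof of Theorems 1 and 2** We condition on $U$ and assume that the conclusion of Lemma 2 holds, using part (i) for Theorem 1 and part (ii) for Theorem 2. The quantity $K_0=K(q_0)$ depends only on $U$, and $EK_0\le\kappa$. We may therefore also assume $K_0\le\kappa/\eta$. Put

$$
e_k=2^{-k}+(K_0\pi_k)^{1/2}+\pi_k,\qquad \bar e_k=e_k+t_0 .
$$

For each $k$, fix $q^*\in\mathcal G_k$ with $\|q^*-q_0\|_\infty\le2^{1-k}$.

*Step 1: conditional means.* By (10), for every $q\in\mathcal G_k$ and every $x$,

$$
c|q(x)-q_0(x)|-t_0\le\frac1N\sum_{i,j}|S_{ij}(q;x)-S_{ij}|\le C\{|q(x)-q_0(x)|+t_0\}.
$$

The triangle inequality then gives

$$
c|q(x)-q^*(x)|-C\bar e_k\le\frac1N\sum_{i,j}|S_{ij}(q;x)-S_{ij}(q^*;x)|\le C\{|q(x)-q^*(x)|+\bar e_k\}.\tag{12}
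$$

Let $\mathcal A=\{q>q^*\}$ and $I_\pm=\int(q-q^*)_\pm\,d\lambda$. Define $A_+$, $A_-$ and $A_0$ as $N^{-1}\sum|S_{ij}(q)-S_{ij}(q^*)|$, with the sum restricted respectively to

- the visits with $X_{ij}\in\mathcal A$;
- the visits with $X_{ij}\notin\mathcal A$;
- the visits whose pair has exactly one covariate in $\mathcal A$.

The difference $S_{ij}(q)-S_{ij}(q^*)$ is nonnegative when $X_{ij}\in\mathcal A$ and nonpositive otherwise. This yields the identities

$$
T(q,\mathcal A)-T(q^*,\mathcal A)=A_0,\qquad\bar S(q)-\bar S(q^*)=A_+-A_- .\tag{13}
$$

By (12) and the density bounds in (C2),

$$
cI_\pm-C\bar e_k\le E(A_\pm\mid U)\le C(I_\pm+\bar e_k),
$$

$$
E(A_0\mid U)\ge c\{\lambda(\mathcal A^c)I_++\lambda(\mathcal A)I_-\}-C\bar e_k\ge c\min(I_+,I_-)-C\bar e_k .
$$

Also, $A_*=N^{-1}\sum_{i,j}|S_{ij}(q^*)-S_{ij}|$ has conditional mean at most $C\bar e_k$.

For any set $\mathcal A'$, the statistic $T(q_0,\mathcal A')$ has conditional mean zero, because the two covariates in a pair have the same law. The absolute values of its summands add up to at most $NK_0$.

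*Step 2: concentration.* At resolution $k$, apply Lemma 1 to $A_*$, to $A_+$, $A_-$ and $A_0$ for every $q\in\mathcal G_k$, and to $T(q_0,\{q_1>q_2\})$ for every $q_1,q_2\in\mathcal G_k$. Take $z=C2^{k/s}$, with $C$ so large that the failure probabilities, summed over all these statistics and all $k$, are at most $\eta$.

On the remaining event, each nonnegative statistic $A$ satisfies $|A-E(A\mid U)|\le E(A\mid U)/2+C\pi_k$. Consequently, simultaneously in $k$ and $q$,

$$
cI_\pm-C\bar e_k\le A_\pm\le C(I_\pm+\bar e_k),\qquad A_0\ge c\min(I_+,I_-)-C\bar e_k,\tag{14}
$$

$$
A_*\le C\bar e_k,\qquad\Upsilon_k(q_0)\le Ce_k .
$$

*Step 3: a fixed resolution.* We have $\Upsilon_k(q^*)\le\Upsilon_k(q_0)+A_*\le C\bar e_k$. In Theorem 1 we also have $|\bar S(q^*)-\tau|\le t_0+A_*\le C\bar e_k$. Since $\hat q_k$ minimizes the criterion, it satisfies the same bounds.

Take $q=\hat q_k$. The first identity in (13) gives $A_0\le C\bar e_k$. Hence $\min(I_+,I_-)\le C\bar e_k$ by (14).

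In Theorem 2, the surfaces $\hat q_k$ and $q^*$ have the same height, so $I_+=I_-$. In Theorem 1, the second identity in (13) gives $|A_+-A_-|\le C\bar e_k$, and then (14) gives $\max(I_+,I_-)\le C\{\min(I_+,I_-)+\bar e_k\}$. In both cases,

$$
\|\hat q_k-q_0\|_1\le C\bar e_k,\qquad|K(\hat q_k)-K_0|\le A_++A_-+A_*\le C\bar e_k .\tag{15}
$$

*Step 4: the selected resolution.* By (15),

$$
|\hat e_k-e_k|\le(C\bar e_k\pi_k)^{1/2}\le\bar e_k/2+C\pi_k .
$$

Since $\pi_k\le\min(e_k,\hat e_k)$, it follows that $\hat e_k\le C\bar e_k$ and $\bar e_k\le C(\hat e_k+t_0)$. Therefore $\bar e_{\hat k}\le C\min_k\bar e_k$.

Choose $k$ with $2^{-k}\asymp\delta_N$. By (4), $\pi_k\le C\delta_N$ and $\kappa\pi_k\le C\delta_N^2$, so $e_k\le C\delta_N$. The error of the selected estimator is thus at most $C(\delta_N+t_0)$.

For Theorem 1, note that $N^{-s/(s+1)}\le n^{-1/2}$. For Theorem 2, note that $1/N\le\delta_N$. Replacing $\eta$ by $\eta/3$ finishes both proofs. □

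**Proof of Corollary 1** By (C1), $q_{u'}(x)-q_u(x)\asymp u'-u$ for $u'>u$ near $\tau$, uniformly in $x$. So $u\mapsto\int q_u\,d\lambda$ is increasing and bi-Lipschitz near $\tau$. By Theorem 1, with probability tending to one, $\hat y$ is the height of $q_{\hat u}$ for a level $\hat u$, and $\hat u-\tau=O_p(n^{-1/2}+\delta_N)$. Condition on $\hat y$ and apply Theorem 2 at level $\hat u$. □

**Proof of Theorem 3** Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\varphi(0)=1$. Write $V_{ij}=Z_{ij}-z_\tau$. In each model below, the response is an increasing function of $Z_{ij}$ with derivative in $[1/2,3/2]$. The ranks therefore have the prescribed law, and (C1) holds.

(i) Divide $[-1/2,1/2]$ into $J$ equal intervals. On the $a$th interval choose a smooth bump $b_a$ such that

$$
|b_a|\le1,\qquad\int b_a(x_1)\,d\lambda=0,\qquad\int|b_a(x_1)|\,d\lambda\ge c/J,
$$

and such that its $k$th derivative is $O(J^k)$. A suitable difference of two adjacent nonnegative bumps has these properties.

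For $\theta\in\{0,1\}^J$, let $g_\theta=d\sum_a\theta_ab_a$ with $d=c_1J^{-s}$, and set

$$
Y_{ij}=V_{ij}+g_\theta(X_{ij,1})\,\varphi(V_{ij}/w).
$$

If $c_1$ and $d/w$ are small, this model belongs to $\mathcal P_0$ and has $q_0(x)=g_\theta(x_1)$.

Let $\theta$ and $\theta'$ differ only in coordinate $a$, with $\theta_a=0$. A visit with $X_{ij,1}$ outside the $a$th interval has the same response in both models. At the remaining visits, whose expected number is at most $CN/J$, the responses are $V_{ij}$ and $V_{ij}+d\,b_a(X_{ij,1})\varphi(V_{ij}/w)$. We distinguish two cases.

If $\varrho\ge N^{-s/(s+1)}$, take $w=\varrho$ and $J=\lceil(N/\varrho)^{1/(2s+1)}\rceil$. Then $d/w\le c_1$. Reveal $(Z'_{ij})$, which cannot decrease the divergence. Given this array and the covariates, the visits are independent. By Lemma 3, the divergence between the two models is at most $CNd^2/(J\varrho)\le Cc_1^2$.

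If $\varrho<N^{-s/(s+1)}$, take $J=\lceil N^{1/(s+1)}\rceil$ and $w=c_1^{1/2}J^{-s}$. The two samples coincide unless some visit has $X_{ij,1}$ in the $a$th interval and $|V_{ij}|\le w$. This event has probability at most $CNw/J\le Cc_1^{1/2}$.

In both cases, for small $c_1$, neighboring models are at total variation distance at most $1/2$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then shows that every estimator of $\theta$ has expected Hamming loss at least $J/4$ for some $\theta$. The loss is then at least $J/8$ with probability at least $1/8$. Apply this to the $\theta$ whose surface is nearest to $\check q$. With probability at least $1/8$ we obtain $\|\check q-q_0\|_1\ge cd$, and $d$ has the stated order.

(ii) Compare $Y_{ij}=V_{ij}$ with $Y_{ij}=V_{ij}+c_1n^{-1/2}$. The divergence is $c_1^2\mathbf 1^T\Xi^{-1}\mathbf 1/2$. For small $c_1$ the total variation distance is at most $1/2$, so every test errs with probability at least $1/4$ under one of the two models.

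(iii) For $d\in\{0,c_1(\varrho/N)^{1/2}\}$, put

$$
\beta(z)=\big(\cos\{d\varphi(z/\varrho)\},\ \sin\{d\varphi(z/\varrho)\},\ 0,\dots,0\big)^T,\qquad Y_{ij}=X_{ij}^T\beta(V_{ij})+V_{ij}.
$$

Both models have height zero and link $g_0(t)=t$. Their indices $\beta(0)$ are at distance of order $(\varrho/N)^{1/2}$. We have $d/\varrho\le c_1(N\varrho)^{-1/2}\le c_1$, so Lemma 3 applies and bounds the divergence by $CNd^2/\varrho\le Cc_1^2$. Conclude as in (ii).

Finally, $|\varepsilon_{ij}-V_{ij}|\le C(d/\varrho)|V_{ij}|$. This gives the expansion in (C4), with $f=\Phi'(z_\tau)$ and $\vartheta=C(N\varrho)^{-1/2}$. For uniform covariates $\mu(t)=t\beta_0$, and the remaining parts of (C4) are immediate. □

**Proof of Corollary 2** Two jointly normal standard variables with correlation $\rho\ge0$ can be written as $A+B$ and $A-B$. Here $A$ and $B$ are independent, with variances $(1+\rho)/2$ and $(1-\rho)/2$. The probability that the two variables lie on opposite sides of $z_\tau$ is therefore

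$$
P(|A-z_\tau|\le|B|)\le C(1-\rho)^{1/2}.\tag{16}
$$

For $\rho<0$ the same bound on the probability is trivial.

Take $\Xi=(1-\varrho^2)\mathbf 1\mathbf 1^T+\varrho^2I$ with $\varrho=c\bar\kappa\le1/2$. Then the ranks have roughness $\varrho$, we have $\kappa\le\bar\kappa$ by (16), and $\mathbf 1^T\Xi^{-1}\mathbf 1\le2$. Theorem 3(i) and (ii) give the lower bound, and Theorem 1 gives the upper bound. □

**Proof of Theorem 4** Put

$$
\varpi=e^{1/3}+(Ne)^{-1/2}+n^{-1/2}+\vartheta .
$$

Since $v=O(1)$, condition (8) implies $\varpi\to0$ and $e\varpi=o(r)$. By tightness we may assume that $\|\tilde q-q_0\|_1\le Ce$ and $\|W\|\le C$. Write $t=x^T\beta_0$ and $\gamma=\tilde J^T\beta_0$. By Lemma 4, $\|\gamma\|\le Ce$.

*Step 1: the instrument.* The estimator $\hat\mu$ is a ratio of two empirical integrals over a slab. Slabs form a Vapnik–Chervonenkis class. Hence, uniformly over slabs, each integral is within $O_p(N^{-1/2})$ of its population value. Replacing $\tilde\beta$ by $\beta_0$ changes that value by $O(e)$.

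On the support of $\omega$, the population denominator is at least $ch$, and the population ratio is within $Mh$ of $\mu$. So, uniformly on this support,

$$
\hat\mu-\mu=O_p\{h+(e+N^{-1/2})/h\}=O_p(\varpi).
$$

Define $a(x)=\omega(t)g_0'(t)\tilde J^T\{x-\mu(t)\}$. Together with Lemma 4, the last display gives $\|\hat a-a\|_\infty=O_p(\varpi)$. We now condition on the pilot sample and assume that this norm is at most $C\varpi$. Since $E\{a(X)\mid X^T\beta_0\}=0$, we also have $\|\bar a-a\|_\infty\le C\varpi$.

Let $\Gamma=\tilde J^T\Gamma_0\tilde J$ and $\Omega=\tilde J^T\Omega_0\tilde J$. On the support of $\omega$, the density of $X^T\beta_0$ is bounded below. So is the conditional variance of $b^TX$ for unit vectors $b\perp\beta_0$. By (C4) and $\|\gamma\|\to0$, the eigenvalues of $\Gamma$ and $\Omega$ therefore lie in $[c,C]$.

*Step 2: linearization.* Lemma 5, (C4) and $\mathrm{tr}\,W=m$ give, for $\Delta=q-q_0$,

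$$
E\{R(q)-R(q_0)\}=E(af\Delta)+O\{E(\|a\|\Delta^2)+\varpi\|\Delta\|_1\}.\tag{17}
$$

Taylor's formula gives

$$
\tilde q(x)-q_0(x)=(\tilde g-g_0)(t)-\zeta(x)^T\gamma+O(e^2).
$$

The first term is a function of $t$, so it contributes nothing to $E(af\Delta)$. By Lemma 4,

$$
E(af\zeta^T)=\Gamma+O(e^{1/3}),\qquad E\{\|a\|(\tilde q-q_0)^2\}=O(e^{5/3}).
$$

Combining (17) with the variance bound in Lemma 5, we obtain

$$
R(\tilde q)=R(q_0)-\Gamma\gamma+O_p(e\varpi).
$$

For $q=\tilde q+h\zeta_b$ we have $\|\Delta\|_1=O(h)$ and $E(\|a\|\Delta^2)=O(h^2)$. The same argument gives

$$
\hat\Gamma=\Gamma+O_p\{\varpi+h+(Nh)^{-1/2}\}=\Gamma+O_p(\varpi).
$$

Consequently,

$$
\hat\gamma-\gamma=-\hat\Gamma^{-1}R(q_0)+o_p(r).\tag{18}
$$

*Step 3: the limit law.* Put $Q_i=WS_i$. Since $W\mathbf 1=0$, we have $E\|Q_i\|^2=mv_W$, and $\|Q_i\|^2\le Cm$. The ratio $\sum_i\|Q_i\|^2/(Nv_W)$ thus has mean one and variance at most $C/(nv_W)$. It converges to one in probability.

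Given $U$, the quantity $NR(q_0)=\sum_{i,j}\bar a(X_{ij})Q_{ij}$ is a sum of independent centered vectors. Its covariance is $\{\Omega+o(1)\}\sum_i\|Q_i\|^2$. Lyapunov's condition holds because

$$
\max_{i,j}Q_{ij}^2\Big/\sum_i\|Q_i\|^2=O_p\{(nv)^{-1}\}.
$$

Hence $r^{-1}\Omega^{-1/2}R(q_0)\xrightarrow{d}N(0,I_{p-1})$.

The law of large numbers gives $\hat\Omega-\Omega\xrightarrow{p}0$. Also,

$$
N^{-1}\sum_i\|W\{S_i(\tilde q)-S_i\}\|^2=O_p(e)=o_p(v),
$$

so $\hat v/v\xrightarrow{p}1$. Finally, $\tilde J^T(\hat\beta-\beta_0)=\hat\gamma-\gamma$ and $\|\hat\beta-\beta_0\|\le C\|\hat\gamma-\gamma\|$ with probability tending to one. The theorem follows from (18). □

**Proof of Proposition 1** (i) Use $\|\nabla\|\le2$ and $E\|\nabla S_i\|^2=(m-1)\kappa$.

(ii) The null space of $\nabla$ is spanned by $\mathbf 1$, so

$$
\Pi=\Sigma^{-1}-\Sigma^{-1}\mathbf 1\mathbf 1^T\Sigma^{-1}/(\mathbf 1^T\Sigma^{-1}\mathbf 1).
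$$

Thus $W\Sigma\Pi=W$ whenever $W\mathbf 1=0$, and in particular $\Pi\Sigma\Pi=\Pi$. By the Cauchy–Schwarz inequality,

$$
m^2=\{\mathrm{tr}(W\Sigma\Pi)\}^2\le mv_W\,\mathrm{tr}\,\Pi,
$$

with equality at $W_*$. Hence $v_{W_*}=m/\mathrm{tr}\,\Pi\le v_{W_1}\le4\kappa$. Since $\mathrm{tr}\,W^2\ge m$, every admissible $W$ has $v_W\ge\lambda_{\min}(\Sigma)$.

The remaining claims follow from $\|\Pi\|\le M/\kappa$, $\mathrm{tr}\,\Pi\ge m/(4\kappa)$ and $0\le\mathrm{tr}\,\Sigma^{-1}-\mathrm{tr}\,\Pi\le M/\kappa$.

(iii) Given $\tilde q$ with $\|\tilde q-q_0\|_1\le Ce$, each entry of $\hat\Sigma-\Sigma$ has bias $O(e)$ and variance $O(1/n)$. So the Frobenius norm of $\hat\Sigma-\Sigma$ is $O_p\{m(e+n^{-1/2})\}=o_p\{\lambda_{\min}(\Sigma)\}$.

It follows that $\hat\Sigma$ lies between $\{1-o_p(1)\}\Sigma$ and $\{1+o_p(1)\}\Sigma$ in the semidefinite order. The same then holds for the corresponding matrices $\hat\Pi$ and $\Pi$. Therefore

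$$
\mathrm{tr}(\hat\Pi\Sigma\hat\Pi)=\{1+o_p(1)\}\,\mathrm{tr}(\hat\Pi\hat\Sigma\hat\Pi)=\{1+o_p(1)\}\,\mathrm{tr}\,\Pi,
$$

and both claims follow. □

**Proof of Proposition 2** Let $\rho$ and $\psi$ be the correlation function and the spectral density of $G_i$, and let $\Xi_0=[\rho\{(j-k)/m\}]_{j,k}$. The spectral representation gives $1-\rho(t)\asymp|t|^{2H}$ and $1+\rho(t)\ge c$ for $|t|\le1$. By (16), $\kappa\le C(\sigma+m^{-H})$.

For $b\in\mathbb R^m$, put $\hat b(w)=\sum_jb_j\exp(\mathrm{i}jw/m)$. Then

$$
b^T\Xi_0b=\int|\hat b|^2\psi\,dw\ge cm^{-1-2H}\int_{-\pi m}^{\pi m}|\hat b|^2\,dw\ge cm^{-2H}\|b\|^2 .
$$

So (5) holds with $\varrho=c(\sigma+m^{-H})\le1/2$ and a Gaussian array $(Z'_{ij})$. Given this array the signs are independent. Each has conditional variance at least $c$ on the event $|Z'_{ij}-z_\tau|\le\varrho$, which has probability at least $c\varrho$. Hence $\lambda_{\min}(\Sigma)\ge c\varrho$. Since $\kappa\ge2\lambda_{\min}(\Sigma)$, the three quantities have the same order.

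For $j\ne k$, the joint density of $(U_{ij},U_{ik})$ near $(\tau,\tau)$ is at most $C(m/|j-k|)^H$. These bounds have a bounded average because $H<1$. This proves (C3) for small $t$, and for larger $t$ the condition is trivial.

Finally, let $\chi$ be smooth, compactly supported and equal to one on $[0,1]$. Write $\chi(t)=\int\hat\chi(w)\exp(\mathrm{i}tw)\,dw$. Then $b^T\mathbf 1=\int\hat\chi\hat b\,dw$, so

$$
(b^T\mathbf 1)^2\le b^T\Xi_0b\int|\hat\chi|^2/\psi\,dw\le Cb^T\Xi b .
$$

This is equivalent to $\mathbf 1^T\Xi^{-1}\mathbf 1\le C$. □

**Proof of Corollary 3** Parts (i) and (ii) follow from Theorems 1–3 and Proposition 2.

For (iii), Propositions 1 and 2 give $v\asymp\kappa\asymp m^{-H}$, so $r\asymp(nm^{1+H})^{-1/2}$. Put $\delta=r^{2s/(2s+1)}$. Since $s\ge2$, we have $\delta=O(n^{-2/5})$ and $\delta^{4/3}=o(r)$. Also $\vartheta=O(r/\kappa)$, so $e=o(\kappa)$ implies $e\vartheta=o(r)$. In both cases $nv\to\infty$, $Ne\to\infty$ and $\vartheta\to0$.

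In case (a), take $e=n^{-1/2}+\delta$. The assumption $m^{1+H}=o(n^{1/3})$ gives $me=o(\kappa)$ and $n^{-2/3}=o(r)$. Moreover $en^{-1/2}\le e^2$. So (8) and the condition of Proposition 1(iii) hold.

In case (b), take $e=\delta_N$. We have $n\kappa\to\infty$, and hence $\kappa^{s+1}N^s=(n\kappa)^s\kappa m^s\to\infty$. This shows that $e\asymp\delta=o(\kappa)$. The remaining requirement $\delta n^{-1/2}=o(r)$ is equivalent to $m^{1+H}=o(n^{2s})$, which is assumed. □

## References

Cai, T. T., Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics*, 39, 2330–2355.

Chiang, H. D., Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Freedman, D. A. (1975). On tail probabilities for martingales. *The Annals of Probability*, 3, 100–118.

Jones, C. S., Finn, J. M., Hengartner, N. (2007). Regression with strongly correlated data. arXiv:math/0702843.

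Jung, S. (1996). Quasi-likelihood for median regression models. *Journal of the American Statistical Association*, 91, 251–257.

Khan, S., Tamer, E. (2026a). Stationary errors and quantile regression in short panels. arXiv:2608.08750.

Khan, S., Tamer, E. (2026b). Identification in linear quantile panel models. arXiv:2609.10925.

Kim, S., Cho, H. R. (2018). Efficient estimation in the partially linear quantile regression model for longitudinal data. *Electronic Journal of Statistics*, 12, 824–850.

Korostelev, A. P., Tsybakov, A. B. (1993). *Minimax theory of image reconstruction*. New York: Springer.

Liang, K. Y., Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika*, 73, 13–22.

Lv, J., Guo, C. (2018). Quantile estimations via modified Cholesky decomposition for longitudinal single-index models. *Annals of the Institute of Statistical Mathematics*, published online 19 June 2018.

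Ma, S., He, X. (2016). Inference for single-index quantile regression models with profile optimization. *The Annals of Statistics*, 44, 1234–1268.

Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. *Econometrica*, 55, 357–362.

Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: Unconstrained parameterisation. *Biometrika*, 86, 677–690.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *The Annals of Statistics*, 14, 1139–1151.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Wang, H. J., Feng, X., Dong, C. (2019). Copula-based quantile regression for longitudinal data. *Statistica Sinica*, 29, 245–264.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli*, 7, 633–655.

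Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics*, 13, 768–774.

Yomakou, A. M., Taamouti, A., Tsyawo, E. S. (2026). Z-estimation under unignorably large clusters. arXiv:2611.10925.

Zhang, W., Leng, C. (2012). A moving average Cholesky factor model in covariance modeling for longitudinal data. *Biometrika*, 99, 141–150.

Zhao, W., Lian, H., Liang, H. (2017). GEE analysis for longitudinal single-index quantile regression. *Journal of Statistical Planning and Inference*, 187, 78–102.
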